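# Divided Ownership in Place of Cyber Insurance: Two-Owner Guarantees for High-Risk `FlipIn` Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the `FlipIn` model of Zhang and Zhu, an Internet of Things (IoT) network belongs either to one defender or to one defender per device, and an insurer can create a surplus by covering half of the losses. We ask how much of this surplus can be obtained without an insurer, by choosing who owns which device. The guarantees below assume periodic strategies, linear influence with discount ratio $\eta$, the high-risk regime, and equal loss parameters. Costs may differ across devices. On every directed network, two owners can save at least $4\eta(1+\eta)/(2+\eta)^2$ times the insurer's optimal profit from a centralized defender. This fraction tends to $8/9$ as $\eta\to1$, and for each $\eta\ge2/3$ no number of owners guarantees more than $8/9$. For $\eta\le2/3$ we determine the best guarantee exactly. On undirected networks, any maximum cut achieves $8\eta/(2+\eta)^2$ at every device, which is the best such guarantee for two owners. On connected unweighted undirected graphs, two owners recover asymptotically the whole surplus as the size grows and $\eta\to1$.

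**Index Terms:** Cyber Insurance, Internet of Things, `FlipIt` Game, Influence Network, Ownership Design, Maximum Cut

## I. Introduction

A compromised IoT device harms its neighbors as well as its owner. The owner weighs only the damage that falls on his own devices. The division of a network among companies, or among units with separate budgets, therefore determines how often each device is defended and attacked.

Zhang and Zhu [1] analyze two such divisions in their `FlipIn` framework. In Defender-D each device has its own owner, and in Defender-C one owner holds all devices. For insurable distributed or semi-homogeneous centralized defenders, they show that the optimal linear contract covers half of the loss. Their defenders are risk-neutral, so the insurer's profit has a strategic origin. An insured defender moves less often, the attacker slows down in response, and the saved defense cost exceeds the added damage.

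Damage that falls on another owner has the same effect on incentives as damage paid by an insurer. This suggests a question: *can a network insure itself by dividing its ownership?* The difficulty is that an insurer can choose any coverage level, whereas devices are indivisible. A single partition has to send about half of the damage from every device to other owners.

We answer this question in the high-risk regime, where the attacker at each device is at least as strong as a centralized defender. The *efficiency* of a partition is the owners' saving relative to Defender-C, divided by the insurer's optimal profit from Defender-C. It never exceeds one. With equal loss parameters, we prove the following.

- On every directed network, two owners can achieve efficiency $4\eta(1+\eta)/(2+\eta)^2$ or more (Proposition 6).
- With any number of owners, the best guarantee over all networks and costs is $\min\{4\eta/(1+\eta)^2,\,4\eta(1-\eta)\}$ for $\eta\le2/3$. For larger $\eta$ it lies between $0.7$ and $8/9$, and it tends to $8/9$ as $\eta\to1$ (Proposition 7).
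- On undirected networks, one split achieves $8\eta/(2+\eta)^2$ at every device, simultaneously for all $\eta$ (Proposition 3).
- On connected unweighted undirected graphs, the efficiency achievable by two owners tends to one at every device as $N\to\infty$ and $\eta\to1$, uniformly in the topology (Proposition 5).

In comparison, Defender-C has efficiency zero, and the efficiency of Defender-D can be arbitrarily small when $\eta$ is close to one. We also give a bound for unequal loss parameters and conditions under which the two scenarios of [1] are optimal.

### A. Organization of the Paper

Section II reviews related works. Section III formulates the problem, and Section IV computes the equilibrium losses. Sections V and VI treat undirected and directed networks. Section VII gives examples, and Section VIII concludes. The main notation is listed below.

| Symbol | Meaning |
|---|---|
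| $W$, $\eta$, $\varepsilon$ | Influence matrix, discount ratio, $1-\eta$ |
| $\Gamma_n$ | Total damage per unit of compromise at node $n$ |
| $Q_{nm}$ | Share of that damage falling on node $m$ |
| $b_n$ | Strength of the attacker at node $n$ |
| $\mathcal P$, $\theta_n$ | Ownership structure, share of $\Gamma_n$ borne by the owner of $n$ |
| $E_n$, $E$ | Efficiency at node $n$, overall efficiency |

## II. Related Works

The `FlipIt` game was introduced by van Dijk et al. [2]. Zhang and Zhu [1] combine it with linear influence networks [3] and bi-level insurance design [4]. We use their model and their local equilibrium. They observe that a centralized defender has a larger stake in each device than a distributed one, and they compare the losses in the two scenarios numerically. They do not consider intermediate ownership structures.

Defenders who each hold several interdependent assets appear in other security games. Lou et al. [5] compute approximate equilibria for partitions chosen to minimize the connections between owners, and find that welfare can be non-monotone in the degree of decentralization. Hota et al. [6] study the efficiency loss from decentralized defense for given asset holdings. Here the partition is the design variable, and we prove guarantees that hold on all networks.

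The idea that weaker incentives can be a useful commitment is well established. Konrad et al. [7] show it for delegation in all-pay auctions, and Wärneryd [8] shows that dividing a jurisdiction can reduce the resources spent on conflict. Our contribution is to determine how closely a partition of a network can reproduce the optimal commitment.

We use the classical observation of Lovász [9] that a maximum cut separates every vertex from at least half of its neighbors. The analogous two-class partition need not exist for out-neighbors in directed graphs; see Kreutzer et al. [10]. Section VI therefore needs a different argument. Maximum cuts also arise, for another purpose, in the security pricing problem of Pal et al. [11].

## III. Problem Formulation

### A. Devices and Influence

We recall the model of [1]. The devices are $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. At node $n$, a defender and an attacker move periodically with frequencies $p_{d,n}$ and $p_{a,n}$. The attacker controls the node for an expected proportion of time

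$$
\alpha_n=\begin{cases}0,&p_{a,n}=0,\\ p_{a,n}/(2p_{d,n}),&p_{d,n}\ge p_{a,n}>0,\\ 1-p_{d,n}/(2p_{a,n}),&p_{a,n}>p_{d,n}.\end{cases}
$$

He maximizes $\gamma_{a,n}\alpha_n-c_{a,n}p_{a,n}$. Defending costs $c_{d,n}p_{d,n}$.

The influence matrix $W=(w_{nm})$ is nonnegative, its rows sum to one, and $w_{nn}=0$. For a discount ratio $\eta\in(0,1)$, the risk levels satisfy $R_m=\alpha_m+\eta\sum_nw_{nm}R_n$. Thus

$$R_m=\sum_n\alpha_nG_{nm},\qquad G=(I-\eta W)^{-1}.$$

The expected loss at node $m$ is $\gamma_{d,m}R_m$. All utility, loss, and cost parameters are positive. Define

$$\Gamma_n=\sum_mG_{nm}\gamma_{d,m},\qquad Q_{nm}=\frac{G_{nm}\gamma_{d,m}}{\Gamma_n},\qquad b_n=\frac{\gamma_{a,n}c_{d,n}}{c_{a,n}}.$$

Each row of $Q$ is a probability vector.

**Definition 1.** The network is *high-risk* if $\Gamma_n\le b_n$ for all $n$. It has *equal loss parameters* if $\gamma_{d,n}=\gamma_d$ for all $n$.

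The first condition is the high-risk condition of [1], applied to a centralized defender. Under the second, with $\varepsilon=1-\eta$, we have $\Gamma_n=\gamma_d/\varepsilon$ and

$$Q=\varepsilon G=\varepsilon I+\eta WQ=\varepsilon I+\eta QW.\tag{1}$$

### B. Owners

An *ownership structure* is a partition $\mathcal P$ of $\mathcal N$. Like the contract in [1], it is fixed and public before the security game begins. The owner of a block $S\in\mathcal P$ chooses $(p_{d,n})_{n\in S}$ to minimize

$$(1-s_S)\sum_{m\in S}\gamma_{d,m}R_m+\sum_{n\in S}c_{d,n}p_{d,n}.\tag{2}$$

Here $s_S\in[0,1)$ is his coverage level, which is zero unless stated otherwise. Defender-C is the partition with one block, and Defender-D is the partition into singletons.

Let $S(n)$ be the block containing $n$. Of the damage originating at $n$, its owner bears the share

$$\theta_n=\sum_{m\in S(n)}Q_{nm}.$$

The design problem is to minimize the owners' total equilibrium loss, including defense costs:

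$$L(\mathcal P)=\sum_n\big(\Gamma_n\alpha_n+c_{d,n}p_{d,n}\big).$$

## IV. Equilibrium under Divided Ownership

Objective (2) is additively separable. At node $n$, the owner minimizes $y_n\alpha_n+c_{d,n}p_{d,n}$, where his stake is $y_n=(1-s_{S(n)})\theta_n\Gamma_n$. We use throughout the following equilibrium of this local game.

**Lemma 1** ([1, Proposition 1]). *If $0<y_n\le b_n$, the equilibrium is $p_{d,n}=y_n^2/(2b_nc_{d,n})$, $p_{a,n}=y_n/(2c_{d,n})$. If $y_n>b_n$, it is $p_{d,n}=b_n/(2c_{d,n})$, $p_{a,n}=b_n^2/(2y_nc_{d,n})$.*

In these two cases, $\alpha_n$ equals $1-y_n/(2b_n)$ and $b_n/(2y_n)$, respectively.

**Definition 2** (Efficiency). Let

$$\Pi=\sum_n\frac{\Gamma_n^2}{8b_n},\qquad \omega_n=\frac{\Gamma_n^2}{8b_n\Pi}.$$

The efficiency of $\mathcal P$ at node $n$ is $E_n=4\theta_n(1-\theta_n)$. Its overall efficiency is $E(\mathcal P)=\sum_n\omega_nE_n\in[0,1]$.

**Proposition 1** (Ownership and Insurance). *Suppose that the network is high-risk, and let $L_C=\sum_n\Gamma_n$.*

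*(i) Without insurance, $L(\mathcal P)=L_C-\Pi E(\mathcal P)$. In particular, Defender-C loses $L_C$.*

*(ii) Suppose that an insurer offers each owner the most profitable linear contract that he will accept, the other contracts being fixed. Then every coverage level is $1/2$, and the owners' total loss, including premiums, is $L_C-\frac12\Pi E(\mathcal P)$. The insurer's profit from Defender-C is $\Pi$.*

*Proof.* (i) Put $x_n=\theta_n\Gamma_n\le b_n$. By Lemma 1, node $n$ contributes

$$\Gamma_n\Big(1-\frac{x_n}{2b_n}\Big)+\frac{x_n^2}{2b_n}=\Gamma_n-\frac{\Gamma_n^2}{2b_n}\theta_n(1-\theta_n).\tag{3}$$

(ii) Let $Z_S$ be the expected damage to $S$ that originates outside $S$. It does not depend on $s=s_S$. Lemma 1 gives $y_n\alpha_n+c_{d,n}p_{d,n}=y_n$, so (2) equals $(1-s)(\sum_{n\in S}x_n+Z_S)$. The highest acceptable premium is therefore $s(\sum_{n\in S}x_n+Z_S)$. Subtracting the expected claims leaves the profit

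$$s\sum_{n\in S}x_n(1-\alpha_n)=s(1-s)\sum_{n\in S}\frac{x_n^2}{2b_n}.$$

This is maximized at $s=1/2$, with value $\Pi$ when $S=\mathcal N$. Under these contracts $\alpha_n=1-x_n/(4b_n)$, and the owners lose

$$\sum_n\big[x_n+(\Gamma_n-x_n)\alpha_n\big]=L_C-\tfrac12\Pi E(\mathcal P).\qquad\blacksquare$$

**Remark 1.** In the high-risk regime, the same partitions are best for the owners with and without an insurer. Access to the insurer halves their collective saving, because each owner's contract increases the damage he passes to the others.

**Remark 2.** The bounds on $E$ below describe losses only in the high-risk regime. Limits as $\eta\to1$ refer to instances that stay in this regime, for example with $\Gamma_n=\gamma_d/\varepsilon$ held fixed.

We next identify cases in which the scenarios of [1] are optimal.

**Lemma 2.** *With equal loss parameters, $Q_{mn}\le\eta Q_{nn}$ for $m\ne n$, and $1-\eta\le Q_{nn}\le1/(1+\eta)$.*

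*Proof.* By (1), $Q_{nn}\ge\varepsilon$. Let $M=\max_mQ_{mn}>0$. For $m\ne n$, (1) gives $Q_{mn}\le\eta M$, so $M=Q_{nn}$. Since $w_{nn}=0$, it follows that $Q_{nn}\le\varepsilon+\eta^2Q_{nn}$. ∎

**Proposition 2** (Extreme Structures).

*(i) If $b_n/\Gamma_n\le\frac12+\frac{\sqrt2}4$ for all $n$, then Defender-C minimizes $L$ over all partitions.*

*(ii) On high-risk networks with equal loss parameters, Defender-D minimizes $L$ whenever $\eta\le1/2$. For each $\eta>1/2$, it fails to do so on some such network.*

*Proof.* (i) Under Defender-C, node $n$ contributes $b_n$. Consider any partition, and let $\delta=b_n/\Gamma_n$. If $\theta_n>\delta$, the contribution is $\frac{b_n}2(1+1/\theta_n)\ge b_n$. If $\theta_n\le\delta$, it is given by (3). For $\delta\le1/2$, this is at least $\Gamma_n(1+\delta)/2\ge b_n$. For $\delta>1/2$, it is at least $\Gamma_n(1-1/(8\delta))\ge b_n$, because $\delta(1-\delta)\ge1/8$.

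(ii) If $\eta\le1/2$, every partition has $\theta_n\ge Q_{nn}\ge1/2$, so singletons maximize every $E_n$. On the complete graph with $w_{nm}=1/(N-1)$, equation (1) gives

$$Q_{nm}=\frac{\eta}{N-1+\eta}\qquad(m\ne n).\tag{4}$$

If $\eta>1/2$ and $N$ is large, then $Q_{nn}+Q_{nm}<1/2$. Merging two singletons then increases $E$. ∎

The constant in (i) is the insurability threshold of [1]. If $\gamma_d$ is held fixed, the condition in (i) holds for all $\eta$ close to one. This agrees with the numerical finding in [1] that centralization is preferable under strong influence.

## V. Ownership Design: Undirected Networks

A *split* is a partition into at most two blocks. We represent it by $\sigma\in\{-1,1\}^N$ and put $f=Q\sigma$. Then

$$2\theta_n-1=\sigma_nf_n,\qquad E_n=1-f_n^2.\tag{5}$$

In this section the network is *undirected*: $w_{nm}=C_{nm}/d_n$, where $C$ is symmetric and nonnegative and $d_n=\sum_mC_{nm}>0$.

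### A. Maximum Cuts

A split is *unfriendly* if $\sum_{m\notin S(n)}w_{nm}\ge1/2$ for every $n$. Every maximum cut of $C$ is unfriendly, since moving a node that violates the condition would enlarge the cut [9].

**Proposition 3.** *With equal loss parameters, every unfriendly split satisfies, for all $n$ and all $\eta$,*

$$\frac{2-\eta}{2+\eta}\le\theta_n\le\frac2{2+\eta},\qquad E_n\ge\frac{8\eta}{(2+\eta)^2}.$$

*On the triangle, every split has a node with $E_n\le8\eta/(2+\eta)^2$.*

*Proof.* Let $S$ be either block, $g=Q\mathbf 1_S$, and $M=\max_ng_n>0$. By (1), $g=\varepsilon\mathbf 1_S+\eta Wg$. Hence $g_m\le\eta M$ for $m\notin S$, and the maximum is attained at a node of $S$. At least half of that node's weight leaves $S$, so

$$M\le\varepsilon+\eta\,\frac{M+\eta M}2.$$

Since $2-\eta-\eta^2=\varepsilon(2+\eta)$, we obtain $M\le2/(2+\eta)$. This proves the upper bound on $\theta_n$ for $n\in S$. For $m\notin S$, we have

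$$\theta_m=1-g_m\ge1-\eta M\ge\frac{2-\eta}{2+\eta}.$$

Exchanging the blocks gives both bounds at all nodes. At the two endpoints, the concave function $4\theta(1-\theta)$ equals $8\eta(2-\eta)/(2+\eta)^2$ and $8\eta/(2+\eta)^2$. This gives the bound on $E_n$.

In a split of the triangle, two nodes share an owner. By (4), they have $\theta_n\ge2/(2+\eta)>1/2$. ∎

**Remark 3.** This split requires no knowledge of $\eta$, the costs, or the attackers. On an unweighted graph, repeatedly moving a violating node finds one in at most as many moves as there are edges.

### B. Approaching Full Efficiency

A second split takes indirect influence into account. It also applies when the loss parameters differ.

**Proposition 4.** *On every undirected network with arbitrary positive loss parameters, some split satisfies $E_n\ge1-\max_mQ_{mm}^2$ for all $n$.*

*Proof.* Let $D=\operatorname{diag}(d_n)$. The matrix $DG=D(D-\eta C)^{-1}D$ is symmetric. Choose $\sigma$ to minimize

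$$\sum_{n,m}d_nG_{nm}\gamma_{d,n}\gamma_{d,m}\sigma_n\sigma_m.$$

Reversing $\sigma_n$ changes this sum by $-4d_n\gamma_{d,n}\Gamma_n(\sigma_nf_n-Q_{nn})$. Therefore

$$\sigma_nf_n\le Q_{nn}\qquad\text{for all }n.\tag{6}$$

Let $F=\max_m|f_m|$. Replacing $\sigma$ by $-\sigma$ if necessary, choose $n$ with $f_n=F$. The identity $G=I+\eta WG$ gives

$$f_n=\frac{\gamma_{d,n}}{\Gamma_n}\sigma_n+\sum_m\frac{\eta w_{nm}\Gamma_m}{\Gamma_n}f_m.$$

This is a convex combination with positive weight on $\sigma_n$. If $\sigma_n=-1$, its value would be less than $F$. Thus $\sigma_n=1$, and (6) gives $F\le Q_{nn}$. The claim follows from (5). ∎

This bound is weak in the presence of hubs: the center of a star has $Q_{nn}>1/2$ under equal loss parameters. Nevertheless, the same split is nearly optimal on every large connected unweighted graph when $\eta$ is close to one.

**Proposition 5.** *Let $C$ be the adjacency matrix of a connected simple graph, and assume equal loss parameters. The split of Proposition 4 satisfies*

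$$E_n\ge1-(3\kappa)^{2/3}\quad\text{for all }n,\qquad\text{where }\kappa=\frac1N+\sqrt{\frac{2(1-\eta)}\eta}.$$

*Proof.* See Appendix A. ∎

## VI. Ownership Design: Directed Networks

In this section $W$ is arbitrary and the loss parameters are equal. A directed odd cycle has no unfriendly split, so Proposition 3 does not suffice. We instead cut an auxiliary undirected graph, which depends on the costs through the row vector $\omega$.

### A. A Guarantee for Two Owners

Define

$$\nu=\omega Q,\qquad A_{nm}=\nu_nw_{nm}+\nu_mw_{mn},\qquad h_n=\sum_mA_{nm}.$$

By (1), $\nu$ is a positive probability vector with $\nu=\varepsilon\omega+\eta\nu W$. Since $w_{nn}=0$,

$$\sum_{n<m}A_{nm}=1,\qquad\sum_nh_n=2,\qquad h_n=\nu_n+(\nu W)_n\le\frac{1+\eta}\eta\,\nu_n.\tag{7}$$

The efficiency of a split has an exact expression in terms of these symmetric weights.

**Lemma 3.** *For every split $\sigma$, with $f=Q\sigma$,*

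$$E=\sum_n\nu_n(\sigma_n-f_n)^2+\frac\eta\varepsilon\sum_{n<m}A_{nm}(f_n-f_m)^2.\tag{8}$$

*Proof.* Consider a random variable equal to $\sigma_n$ with probability $\varepsilon$ and to $f_m$ with probability $\eta w_{nm}$. By (1), its mean is $f_n$. Computing its variance in two ways gives

$$\varepsilon(\sigma_n-f_n)^2+\eta\sum_mw_{nm}(f_m-f_n)^2=\varepsilon+\eta\sum_mw_{nm}f_m^2-f_n^2.$$

Multiply by $\nu_n$ and sum over $n$. Since $\nu-\eta\nu W=\varepsilon\omega$, the right side becomes $\varepsilon(1-\sum_n\omega_nf_n^2)=\varepsilon E$. Dividing by $\varepsilon$ gives (8). ∎

**Proposition 6** (Two Owners). *On every network with equal loss parameters, a maximum cut of $A$ has efficiency*

$$E\ge B(\eta):=\frac{4\eta(1+\eta)}{(2+\eta)^2}.$$

*For any $\xi\in(0,1]$, local search finds a split with $E\ge(1-\xi/2)B(\eta)$ in at most $N/\xi$ single-node moves.*

*Proof.* Let $\xi\in[0,1]$, and take a split in which no single-node move increases the cut weight by more than $\xi/N$. A maximum cut has this property with $\xi=0$. For $\xi>0$, local search reaches such a split within $N/\xi$ moves, because the total weight is one.

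Let $r$ be the cut weight, and let $r_n\in[0,1]$ be the fraction of $h_n$ that crosses the cut. Then $\sum_nh_nr_n=2r$. Moving $n$ changes the cut weight by $h_n(1-2r_n)$, so

$$h_n(1-2r_n)(1-r_n)\le\xi/N.$$

Summing over $n$ and using (7) gives

$$\sum_nh_nr_n^2\le3r-1+\xi/2.\tag{9}$$

In particular, $r>0$.

For a pair $\{n,m\}$ that crosses the cut,

$$2=|\sigma_n-\sigma_m|\le|\sigma_n-f_n|+|f_n-f_m|+|f_m-\sigma_m|.$$

Multiplying by $A_{nm}$ and summing over these pairs gives

$$2r\le\sum_nh_nr_n|\sigma_n-f_n|+\sum_{\text{cut}}A_{nm}|f_n-f_m|.$$

By the Cauchy–Schwarz inequality and (8),

$$4r^2\le E\left(\sum_n\frac{h_n^2r_n^2}{\nu_n}+\frac\varepsilon\eta r\right).$$

Put $t=(1+\eta)(1-\xi/2)>0$. Using (7) and (9), we obtain

$$4\eta r^2\le E\big(2(2+\eta)r-t\big)\le E\,\frac{(2+\eta)^2r^2}t.$$

The last step uses $((2+\eta)r-t)^2\ge0$. Dividing by $r^2$ gives $E\ge4\eta t/(2+\eta)^2=(1-\xi/2)B(\eta)$. ∎

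### B. Limits for Any Number of Owners

Define the best universal guarantee by

$$e(\eta)=\inf\ \max_{\mathcal P}E(\mathcal P).$$

The infimum ranges over all sizes, influence matrices, and parameters for which the network is high-risk and has equal loss parameters.

**Proposition 7** (Best Guarantee). *For $0<\eta\le2/3$,*

$$e(\eta)=\min\left\{\frac{4\eta}{(1+\eta)^2},\ 4\eta(1-\eta)\right\}.\tag{10}$$

*For $2/3\le\eta<1$,*

$$\max\{4\eta(1-\eta),\,B(\eta)\}\le e(\eta)\le\frac89.\tag{11}$$

*In particular, $e(\eta)>0.7$ for all $\eta\ge1/2$, and $\lim_{\eta\to1}e(\eta)=8/9$.*

*Proof.* By Lemma 2 and concavity, Defender-D achieves at least the right side of (10) for every $\eta$. When $\eta\ge2/3$, that minimum is $4\eta(1-\eta)$. Together with Proposition 6, this proves the lower bounds.

On the two-node network, $Q_{11}=Q_{22}=1/(1+\eta)$. Hence $e(\eta)\le4\eta/(1+\eta)^2$.

For the other upper bounds, note that every positive probability vector $\omega$ occurs in a high-risk instance, by taking $b_n=\Gamma_n/\omega_n$. Letting $\omega_1\to1$ shows that $e(\eta)\le\max_{\mathcal P}E_1$ for any fixed $W$. Take

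$$W=\begin{pmatrix}0&\frac12&\frac12\\ \rho&0&1-\rho\\ \rho&1-\rho&0\end{pmatrix}.$$

By (1) and symmetry,

$$Q_{11}=\varepsilon+\eta\rho(1-Q_{11}),\qquad Q_{12}=Q_{13}.$$

If $\eta\le2/3$, choose $\rho=0$. Then $\theta_1\in\{1-\eta,\,1-\eta/2,\,1\}$, so $E_1\in\{4\eta(1-\eta),\,\eta(2-\eta),\,0\}$. The first value is the largest, which proves (10).

If $\eta\ge2/3$, choose $\rho=\frac32-\frac1\eta\in[0,\frac12)$. The first row of $Q$ is then $(\frac13,\frac13,\frac13)$. Every partition has $\theta_1\in\{\frac13,\frac23,1\}$, so $E_1\le8/9$. This proves (11).

Finally, the right side of (10) exceeds $0.7$ on $[1/2,\,0.77]$. The function $B$ is increasing, $B(0.77)>0.71$, and $B(\eta)\to8/9$ as $\eta\to1$. ∎

**Remark 4.** As $\eta\to1$, two owners attain the same worst-case guarantee as any number of owners. The limit $8/9$ persists for identical devices, since on the triangle every entry of $Q$ tends to $1/3$.

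## VII. Numerical Analysis

We compare the structures on two networks of identical devices. On a ring of six nodes,

$$Q_{nn}=\frac1{3(1+\eta)}+\frac{8(1-\eta)}{3(4-\eta^2)},$$

and alternating two owners gives $\theta_n=1/(1+\eta)$. On the complete graph with 100 nodes, we use (4) and split the nodes equally. The table lists the resulting efficiencies, rounded to three decimals. Defender-C has efficiency zero throughout.

| Network | Structure | $\eta=0.5$ | $\eta=0.8$ | $\eta=0.95$ |
|---|---|---|---|---|
| Ring, $N=6$ | Defender-D | 0.976 | 0.903 | 0.673 |
| Ring, $N=6$ | Two owners | 0.889 | 0.988 | 0.999 |
| Complete, $N=100$ | Defender-D | 1.000 | 0.655 | 0.222 |
| Complete, $N=100$ | Two owners | 0.753 | 0.961 | 0.998 |

Under strong influence, the owner of a single device bears too little of the damage it causes and behaves as if overinsured. Two interleaved owners each bear about half.

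## VIII. Conclusion

In high-risk `FlipIn` networks with equal loss parameters, dividing ownership can supply most of the strategic value of linear insurance whenever $\eta\ge1/2$. As $\eta\to1$, the best guarantee tends to $8/9$, and two owners suffice to approach it. The splits we construct place strongly interacting devices with different owners.

We have not determined $e(\eta)$ exactly for $2/3<\eta<1$, and it remains open whether it equals $8/9$ throughout this interval. Other directions are guarantees at every device of a directed network and extensions to adaptive strategies.

## Appendix A: Proof of Proposition 5

Put $a=\varepsilon/\eta$, so that $1/\eta=1+a$ and $2\varepsilon\le2a\le\kappa^2$. Here $d_m$ is the degree of $m$, and $i\sim j$ denotes adjacency.

*Step 1: $Q_{mm}\le\kappa d_m$ for every $m$.* This is a standard type of return estimate for random walks, and we include a proof. Fix $m$ and put $v_j=Q_{mj}/d_j$. Then $\sum_jv_j\le1$, and (1) gives

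$$\varepsilon d_jv_j+\eta\sum_{i\sim j}(v_j-v_i)=\varepsilon\mathbf 1_{\{j=m\}}.$$

Order the values as $v_{(1)}\ge\dots\ge v_{(N)}$, and sum this identity over the first $k<N$ nodes. Internal edges cancel. By connectivity, at least one edge leaves this set, and each such edge contributes at least $\eta(v_{(k)}-v_{(k+1)})\ge0$. Hence $v_{(k)}-v_{(k+1)}\le a$.

For each integer $1\le\ell\le N$, it follows that $1\ge\ell v_{(1)}-a\ell(\ell-1)/2$. Taking $\ell=\min\{N,\lceil\sqrt{2/a}\,\rceil\}$ gives

$$v_m\le\frac1\ell+\frac{a(\ell-1)}2\le\frac1N+\sqrt{2a}=\kappa.$$

*Step 2: the imbalance is small.* Take $\sigma$, $F$, and $n$ as in the proof of Proposition 4. Thus $\sigma_n=1$ and $f_n=F\le Q_{nn}\le1$. By (5), it suffices to show that $F^3\le3\kappa$. Suppose instead that $\kappa<F^3/3$. Then

$$2\varepsilon\le2a<F^6/9,\qquad F-2\varepsilon>8F/9.\tag{12}$$

Let $m$ be a uniformly random neighbor of $n$. By (1) and the symmetry $d_mQ_{mn}=d_nQ_{nm}$,

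$$\mathbb E[F-f_m]=a(1-F),\qquad\mathbb E[Q_{nn}-Q_{mn}]=a(1-Q_{nn}),\qquad\mathbb E[d_mQ_{mn}]\le1.$$

All three random variables are nonnegative, the second by Lemma 2. Define the events

$$U=\{F-f_m\ge\varepsilon(1+F)\},\qquad V=\{Q_{mn}\le F/2\}.$$

Markov's inequality gives

$$\Pr(U)\le\frac{(1+a)(1-F)}{1+F}\le1-F+a,\qquad\Pr(V)\le\frac{2a}F.$$

If $\sigma_m=-1$, then $f_m\le-\varepsilon+\eta F$ by (1), so $U$ occurs. Outside $U$, we therefore have $\sigma_m=1$. Step 1 and (6) then give

$$\kappa d_m\ge Q_{mm}\ge f_m>F-2\varepsilon.$$

Consequently, $d_mQ_{mn}\ge F(F-2\varepsilon)/(2\kappa)$ outside $U\cup V$. By Markov's inequality again, the complement of $U\cup V$ has probability at most $2\kappa/(F(F-2\varepsilon))$.

The three probability bounds must sum to at least one. With (12), this yields

$$F\le\frac{3a}F+\frac{2\kappa}{F(F-2\varepsilon)}<\frac F6+\frac{3F}4<F,$$

a contradiction. ∎
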